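# ON THE FIRST LOCAL MINIMIZER OF A QUADRATIC FUNCTION ALONG THE PROJECTED-GRADIENT PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy point is the first local minimizer of the cost function along the projected-gradient path. For every polyhedron with nonempty interior and every positive definite Hessian with condition number $\kappa$, we find the worst-case factor by which this point reduces the error in a quadratic cost function. If no dihedral angle is obtuse, as for bound constraints, it is the Kantorovich factor $((\kappa-1)/(\kappa+1))^2$. Otherwise it is $1$. The polyhedra of the first kind are exactly those on which Dostál's reflection inequality holds. We then construct problems with $n\ge6$ variables, $2n-6$ inequalities and $\kappa$ arbitrarily close to $1$ on which any search that follows the path only while the cost does not increase needs more than $2^{n-6}$ iterations to remove a tenth of the error. Finally, we find the sharp one-step factor for minimization along a chord of the path, for every step length.

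**Key words.** Convex quadratic programming, gradient projection, Cauchy point, Kantorovich bound, lower bounds.

**AMS subject classifications.** 65K05, 90C20, 90C60.

**1. Introduction.** For unconstrained convex quadratic problems, the effect of an exact search along the negative gradient is described by the sharp estimate of Kantorovich [2]. We ask what remains of this estimate for the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$, $n\ge2$, is nonempty, closed and convex, and $A$ is symmetric with extreme eigenvalues $0<\lambda_1\le\lambda_n$. We denote the solution by $\widehat x$ and put

$$E(y)=f(y)-f(\widehat x),\qquad \kappa=\frac{\lambda_n}{\lambda_1},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac2{\lambda_1+\lambda_n}.$$

The Kantorovich factor is $\rho^2$. For $x\in\Omega$ and $g=Ax-b$, the projected-gradient path and the cost along it are

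$$p(t)=P_\Omega(x-tg),\qquad \psi(t)=f(p(t)),\qquad t\ge0,$$

where $P_\Omega$ is the Euclidean projection.

For bound constraints, explicit estimates of $E(p(\alpha))/E(x)$ were given by Schöberl [16] and by Dostál and Schöberl [10] for $\alpha\le1/\lambda_n$, the best factor being $1-1/\kappa$. Dostál [9] reached the step lengths $\alpha\le2/\lambda_n$ by proving that the paths of the functions $F(y)=\frac12\|y-c\|^2$ satisfy the *reflection inequality*

$$F(p(2-\alpha))\le F(p(\alpha)),\qquad 0<\alpha\le1. \tag{1.2}$$

This inequality was extended to separable spherical and elliptic constraints [3, 4], and the sets on which it always holds were named subsymmetric. Not every convex set has this property. Taylor, Hendrickx and Glineur [17] later found the sharp factor $\max\{|1-\alpha\lambda_1|,|1-\alpha\lambda_n|\}^2$ for $\alpha\le2/\lambda_n$ and all closed convex sets. In particular, the factor $\rho^2$ is achieved by the step $\gamma$, which requires the extreme eigenvalues, and by the *global* minimization of $\psi$.

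A common alternative is to stop at the *first local* minimizer of $\psi$. This rule was studied by McCormick [14] and Phelps [15], and it defines the generalized Cauchy point of trust-region and quasi-Newton methods [5, 6]. Convergence results and sufficient-decrease estimates are available for it, but we know of no sharp global rate. The estimate of [17] does not apply to it directly, since $\psi$ need not be unimodal.

We determine the worst-case factor of this rule for every polyhedron with nonempty interior and every $A$ (Theorem 3.3). It is $\rho^2$ if the polyhedron satisfies (1.2), and it is $1$ otherwise. Thus (1.2), although no longer needed for fixed steps, marks the exact limit of spectral estimates for the Cauchy point on polyhedra. Beyond this limit the loss can persist for exponentially many iterations (Theorem 4.2). This happens even for bound constraints if the method is preconditioned (Corollary 4.3). We also determine how far the step length can be extended beyond $2/\lambda_n$ when the search is carried out along a chord of the path (Theorem 5.1).

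**2. The projected-gradient path on a polyhedron.** In this section,

$$\Omega=\{y:\ a_i^Ty\le\beta_i\ \text{ for all } i\},\qquad \|a_i\|=1, \tag{2.1}$$

is a polyhedron with nonempty interior, described without redundant inequalities. We call $\Omega$ *non-obtuse* if $a_i^Ta_j\le0$ whenever $i\ne j$. This classical family [8] contains all sets with nonempty interior that are defined by lower and upper bounds.

The path $p$ is continuous and consists of finitely many affine pieces. Consider one of them, with velocity $v$. Let $\mathcal I$ be the set of constraints active on the whole piece, and let $K$ be the convex cone generated by $a_i$, $i\in\mathcal I$. At interior parameters of the piece, the active set is exactly $\mathcal I$. The optimality condition for the projection and continuity therefore give

$$r(t):=x-tg-p(t)\in K$$

on the whole piece. As $v$ is orthogonal to $K$, we have $r(t)^Tv=0$. Differentiation yields

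$$-g^Tv=\|v\|^2. \tag{2.2}$$

The next lemma says that, on a non-obtuse polyhedron, each piece can be prolonged without losing the variational inequality of the projection. The use of inverse positivity in its proof follows Cottle's treatment of parametric complementarity problems [7].

LEMMA 2.1. *Let $\Omega$ be non-obtuse. Then $-g-v\in K$ on every piece. Moreover, if $t$ belongs to the piece, $\alpha\ge t$ and $q=p(t)+(\alpha-t)v$, then*

$$(x-\alpha g-q)^T(y-q)\le0\qquad\text{for all } y\in\Omega. \tag{2.3}$$

*Proof.* Write $p(t)=x+w+tv$ on the piece, so that $r(t)=t(-g-v)-w$. By Carathéodory's theorem, each $r(t)$ lies in the cone generated by a linearly independent family $a_j$, $j\in\mathcal J\subseteq\mathcal I$. Some $\mathcal J$ serves for two different values of $t$, and for this set we get $w=\sum_{j\in\mathcal J}\zeta_ja_j$ with real $\zeta_j$. Furthermore,

$$a_j^Tw=\beta_j-a_j^Tx\ge0,\qquad j\in\mathcal J.$$

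The Gram matrix of the family is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $\zeta_j\ge0$ and $w\in K$. Taking any $t>0$ in the piece, we obtain $t(-g-v)=r(t)+w\in K$.

For the second statement, observe that

$$x-\alpha g-q=r(t)+(\alpha-t)(-g-v)\in K$$

and that $a_i^T(y-q)=a_i^Ty-\beta_i\le0$ for $i\in\mathcal I$ and $y\in\Omega$. $\square$

For the remaining polyhedra, we need the known fact that an obtuse angle can be found between adjacent facets. We include a proof.

LEMMA 2.2. *If $\Omega$ fails to be non-obtuse, then there is a point $y\in\Omega$ at which exactly two constraints are active, and their normals are linearly independent with a positive inner product.*

*Proof.* Call two indices adjacent if their facets meet in a face of dimension $n-2$. If $a_i^Ta_j>0$ for an adjacent pair, any relative interior point of this face has the required properties.

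Suppose that there is no such pair, and let $k\ne i$ be nonadjacent to $i$. Within its hyperplane, the $i$th facet is defined by the inequalities adjacent to $i$. The $k$th inequality is valid on it, so Farkas' lemma gives

$$a_k=\nu a_i+\sum_j\nu_ja_j,\qquad \beta_k\ge\nu\beta_i+\sum_j\nu_j\beta_j,\qquad \nu_j\ge0,$$

with sums over the indices adjacent to $i$. As the $k$th inequality is not redundant, $\nu<0$. Hence $a_i^Ta_k<0$. Thus $\Omega$ is non-obtuse, a contradiction. $\square$

In the situation of Lemma 2.2, let the two normals be $a_1,a_2$ and put

$$\omega=a_1^Ta_2\in(0,1),\qquad d=a_2-\omega a_1,\qquad u=2a_2-\tfrac{\omega}{2}a_1. \tag{2.4}$$

Since $a_1^Td=0$ and $a_2^Td>0$, the point $y-\varepsilon d$ is feasible for small $\varepsilon>0$. The normal cone $N$ at $y$ is generated by $a_1,a_2$, so $u\notin N$. The vector

$$-d+\tau u=\omega(1-\tau/2)a_1+(2\tau-1)a_2 \tag{2.5}$$

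belongs to $N$ exactly when $\frac12\le\tau\le2$.

We can now identify the polyhedra to which Lemma 2.2 of [9] extends.

PROPOSITION 2.3. *For a polyhedron (2.1), inequality (1.2) holds for all $x\in\Omega$ and $c\in\mathbb R^n$ if and only if $\Omega$ is non-obtuse.*

*Proof.* Let $\Omega$ be non-obtuse and let $v,v_+$ be the velocities of two consecutive pieces. By Lemma 2.1, $-g-v$ is normal to $\Omega$ at their common point, where $v_+$ is a feasible direction. With (2.2), this gives $\|v_+\|^2=-g^Tv_+\le v^Tv_+$. Thus the speed $\|p'(t)\|$ is nonincreasing. For $g=x-c$ we have, on each piece,

$$\frac{d}{dt}F(p(t))=\big((1-t)g-r(t)\big)^Tv=(t-1)\|v\|^2.$$

It follows that

$$F(p(2-\alpha))-F(p(\alpha))=\int_0^{1-\alpha}s\big(\|p'(1+s)\|^2-\|p'(1-s)\|^2\big)\,ds\le0.$$

If $\Omega$ fails to be non-obtuse, take $x=y-\varepsilon d$ and $c=x+2\varepsilon u$. By (2.5), $p(t)=y$ exactly for $t\in[\frac14,1]$. In particular, $y=p(1)=P_\Omega(c)$ is the unique minimizer of $F$ on $\Omega$. Therefore $F(p(3/2))>F(y)=F(p(1/2))$. $\square$

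**3. Decrease of the cost function at the Cauchy point.** We first prove an estimate that holds on any closed convex set. For $\theta=1$ it is the quadratic case of Theorem 3.3 of [17], applied to the set of all $y$ satisfying (2.3). The point $q$ need not be feasible.

LEMMA 3.1. *Let $\Omega$ be closed and convex, $x\in\Omega$, $\alpha>0$, and let $q\in\mathbb R^n$ satisfy (2.3). If $\theta\in(0,1]$ and $\theta\alpha\le2/\lambda_n$, then*

$$E\big(x+\theta(q-x)\big)\le\eta E(x),\qquad \eta=\max\{1-\theta,\ (1-\theta\alpha\lambda_1)^2,\ (1-\theta\alpha\lambda_n)^2\}.$$

*Proof.* Move the origin to $x$ and put $s=q/\alpha$, $w=-g-s$ and $k=w^Tq$. By (2.3), $w^Ty\le k$ on $\Omega$, so $k\ge0$. For every $y$,

$$f(x)-f(y)=w^Ty+s^Ty-\tfrac12y^TAy.$$

The choice $y=\widehat x$ gives $E(x)\le k+\frac12s^TA^{-1}s$. The choice $y=\theta q$ gives

$$f(x)-f(\theta q)=\theta k+\tfrac12s^TA^{-1}\big(I-(I-\theta\alpha A)^2\big)s\ge(1-\eta)\big(k+\tfrac12s^TA^{-1}s\big).$$

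Since $\eta\le1$, the statement follows. $\square$

Let $\Omega$ again be a polyhedron. The function $\psi$ is a convex quadratic on each piece, and on the last piece it is constant or tends to infinity. Hence there is a least $t_C\ge0$ at which its right derivative is nonnegative. This is the first local minimizer of $\psi$, and $x_C=p(t_C)$ is the *Cauchy point*.

More generally, we call $t\ge0$ a *monotone step* if $\psi$ is nonincreasing on $[0,t]$. Such a step may pass over intervals on which $\psi$ is constant.

EXAMPLE 3.2. Even for bound constraints, $t_C$ can be arbitrarily small and $x_C$ can be worse than $p(\gamma)$. Let $\Omega=\{y\in\mathbb R^3:y\ge0\}$, $0<\delta\le1/100$ and

$$A=\begin{pmatrix}2&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad x=\begin{pmatrix}3\\2\delta\\1\end{pmatrix},\qquad g=\begin{pmatrix}3/\delta\\1\\1\end{pmatrix}.$$

Then $\psi'$ is negative on $(0,\delta)$, equals $1+3t$ on $(\delta,2\delta)$ and equals $t-1$ on $(2\delta,1)$. Thus $t_C=\delta$, whereas $\gamma=1/2$ and $\psi(\gamma)<\psi(t_C)$.

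THEOREM 3.3. *Let $\Omega\subseteq\mathbb R^n$ be a polyhedron with nonempty interior and let $A$ be symmetric positive definite. Then*

$$\sup_{b\in\mathbb R^n}\ \sup_{x\in\Omega,\ x\ne\widehat x}\ \frac{f(x_C)-f(\widehat x)}{f(x)-f(\widehat x)}=\begin{cases}\left(\dfrac{\kappa-1}{\kappa+1}\right)^2&\text{if $\Omega$ is non-obtuse},\\[2mm] 1&\text{otherwise.}\end{cases}$$

*Proof.* Let $\Omega$ be non-obtuse. If $t_C\ge\gamma$, put $q=p(\gamma)$. Then $f(x_C)\le f(q)$, because $\psi$ decreases on $[0,t_C]$. If $t_C<\gamma$, let $v$ be the right derivative of $p$ at $t_C$ and put $q=x_C+(\gamma-t_C)v$. Since $\nabla f(x_C)^Tv\ge0$, convexity again gives $f(x_C)\le f(q)$.

In both cases $q$ satisfies (2.3) with $\alpha=\gamma$, in the second case by Lemma 2.1. Lemma 3.1 with $\theta=1$ yields

$$E(x_C)\le E(q)\le\rho^2E(x).$$

Equality is attained by the classical example. Choose $b$ so that $\widehat x$ is an interior point, and choose $x$ so that $g=\varepsilon(v_1+v_n)$, where $v_1,v_n$ are orthonormal eigenvectors for $\lambda_1,\lambda_n$. For small $\varepsilon$ the path meets no constraint on $[0,\gamma]$, so $t_C=\gamma$ and $E(x_C)=\rho^2E(x)$.

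Now suppose that $\Omega$ fails to be non-obtuse. With $y$ from Lemma 2.2 and $d,u$ from (2.4), put $b=Ay+u$. Then $-\nabla f(y)=u\notin N$, so $E(y)>0$. Let $x=y-\varepsilon d$ and write $Ad=w+w'$, where $w'$ lies in the span of $a_1,a_2$ and $w$ is orthogonal to it. Since $-g=u+\varepsilon Ad$,

$$x-\varepsilon\tau g=(y+\varepsilon^2\tau w)+\varepsilon(-d+\tau u+\varepsilon\tau w').$$

Let $\tau\in[1,\frac32]$ and let $\varepsilon$ be small. The first term on the right is a feasible point with normal cone $N$. The second belongs to $N$, because both coefficients in (2.5) are at least $\omega/4$. Hence $p(\varepsilon\tau)=y+\varepsilon^2\tau w$. As $u^Tw=0$, we get

$$\psi(\varepsilon\tau)=f(y)+\tfrac12\varepsilon^4\tau^2\,w^TAw,\qquad 1\le\tau\le\tfrac32. \tag{3.1}$$

Thus $t_C\le\varepsilon$ and $\|x_C-x\|\le\varepsilon\|g\|$. As $\varepsilon\to0$, both $x$ and $x_C$ tend to $y$, so $E(x_C)/E(x)\to1$. The ratio never exceeds $1$. $\square$

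The second case is not merely an effect of stopping where $\psi$ is constant. If $n\ge3$, then $w\ne0$ for all $A$ outside a proper subspace of the symmetric matrices. For such $A$, the function (3.1) is strictly increasing, and the supremum is $1$ for every choice of monotone steps.

A polyhedron of lower dimension, at least two, is treated by restricting $f$ to its affine hull. The unit simplex is non-obtuse there. On the other hand, the set $\{y\in[0,1]^n:\sum y_i=k\}$ with $1<k<n-1$ has the factor $1$, since the projected normals of $y_1\le1$ and $y_2\ge0$ have inner product $1/n$. So a single equation added to a box can destroy the estimate.

The theorem also covers the *preconditioned path* $P^M_\Omega(x-tM^{-1}g)$, where $M$ is symmetric positive definite and $P^M_\Omega$ is the projection in the norm $(y^TMy)^{1/2}$.

COROLLARY 3.4. *Let $\Omega=\{y:y\ge\ell\}$ and let $\kappa_M$ be the ratio of the extreme eigenvalues of $M^{-1}A$. For the Cauchy point of the preconditioned path, the supremum in Theorem 3.3 equals $((\kappa_M-1)/(\kappa_M+1))^2$ if $M^{-1}$ has no positive off-diagonal entry, and it equals $1$ otherwise.*

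*Proof.* In the variables $M^{1/2}y$, the path is Euclidean, the Hessian is $M^{-1/2}AM^{-1/2}$, and the constraints have normals with Gram matrix $M^{-1}$. $\square$

**4. An exponential lower bound for monotone steps.** Theorem 3.3 leaves open the possibility that poor steps are rare. To exclude it, we use a polyhedron with few inequalities and a long chain of edges. Such chains go back to Klee and Minty [13] and were used for parametric quadratic programs in [11]. Repeated folding by absolute values appears in [1]. Here we must also keep all iterates on the chain and force the cost to increase after every few edges, while the Hessian stays close to $I$.

Let $m\ge3$ and

$$Q=\{(y_0,\dots,y_m):\ y_i\ge\tfrac14|y_{i-1}|-8^{-i},\ \ i=1,\dots,m\}.$$

For $s\in\mathbb R$, define

$$\xi_0(s)=s,\qquad \xi_i(s)=2|\xi_{i-1}(s)|-1,\qquad \Gamma_i(s)=8^{-i}\xi_i(s).$$

The curve $\Gamma=(\Gamma_0,\dots,\Gamma_m)$ satisfies all $m$ conditions with equality, and $\Gamma_i$ has Lipschitz constant $4^{-i}$. If $|s|\le1$, then $|\xi_i(s)|\le1$ for all $i$.

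We call $s$ a *node* if $\xi_j(s)=0$ for some $j<m$. This index is unique, since the subsequent values are $-1,1,1,\dots$. The nodes are the multiples of $\Delta=2^{1-m}$ in $(-1,1)$. At consecutive nodes, $\xi_{m-1}$ runs cyclically through $0,-1,0,1$.

LEMMA 4.1. *Let $s\in\mathbb R$ and let $u\in\mathbb R^{m+1}$ satisfy $|u_0-100|\le2$ and $|u_i+100|\le2$ for $i\ge1$. Then there is a nondecreasing function $S$ such that*

$$P_Q(\Gamma(s)+tu)=\Gamma(S(t)),\qquad S(t)\ge s+60t,\qquad t\ge0.$$

*For every node $s^*>s$, we have $S(t)=s^*$ on a nonempty open interval.*

*Proof.* Given $s'\in\mathbb R$, call $\sigma\in[-1,1]^m$ admissible if $\sigma_i=\operatorname{sign}\xi_{i-1}(s')$ whenever $\xi_{i-1}(s')\ne0$. With the coordinate vectors $e_0,\dots,e_m$, put

$$d_0=1,\qquad d_i=\tfrac14\sigma_id_{i-1},\qquad a_i=\tfrac14\sigma_ie_{i-1}-e_i,\qquad i=1,\dots,m.$$

Each $a_i$ lies in the normal cone of $Q$ at $\Gamma(s')$ and is orthogonal to $d$.

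Suppose that $t>0$ and

$$(\Gamma(s')-\Gamma(s))^Td=t\,u^Td. \tag{4.1}$$

Since $|d_i|\le4^{-i}$, we have $64\le u^Td\le136$, and the left-hand side differs from $s'-s$ by at most $|s'-s|/15$. Therefore

$$60t\le s'-s\le146t.$$

It follows that the vector $r=u-(\Gamma(s')-\Gamma(s))/t$ satisfies $61\le-r_i\le139$ for $i\ge1$. Define

$$\nu_m=-r_m,\qquad \nu_i=-r_i+\tfrac14\sigma_{i+1}\nu_{i+1},\qquad i=m-1,\dots,1.$$

Backward induction gives $0<\nu_i\le186$. The vector $r-\sum\nu_ia_i$ is a multiple of $e_0$ and is orthogonal to $d$, so it vanishes. Hence $r$ is in the normal cone, and we have shown that (4.1) implies $P_Q(\Gamma(s)+tu)=\Gamma(s')$.

Now fix $t>0$ and let $s'$ minimize $\|\Gamma(s')-\Gamma(s)-tu\|^2$ over $\mathbb R$. The one-sided derivatives of $\Gamma$ at $s'$ are vectors $d$ given by two admissible choices of $\sigma$, which differ in at most one entry. The number $(\Gamma(s')-\Gamma(s)-tu)^Td$ is nonpositive for the left derivative and nonnegative for the right one. So (4.1) holds for some admissible $\sigma$, and we may put $S(t)=s'$. We also put $S(0)=s$.

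Projections are monotone operators, so $u^T\Gamma(S(t))$ is nondecreasing in $t$. The function $u^T\Gamma$ is strictly increasing because $u^Td>0$. Thus $S$ is nondecreasing.

Finally, let $s'=s^*>s$ be a node with $\xi_j(s^*)=0$. Choose $\sigma_{j+1}=0$ and define $t>0$ by (4.1). Then $a_{j+1}$ is the mean of the two active normals $\pm\frac14e_j-e_{j+1}$, so $r$ is a combination of all $m+1$ active normals with positive coefficients. Their span contains $e_j$ and $e_{j+1}$, and then recursively every $e_i$. Thus $\Gamma(s)+tu-\Gamma(s^*)$ lies in the interior of the normal cone, and it stays there under small changes of $t$. $\square$

The path therefore pauses at each node. We add two free variables, which keep moving during the pauses, and couple them to $y$ so that they move uphill during at least one pause in every four.

THEOREM 4.2. *For every $n\ge6$ and $\kappa_0>1$, there are a problem (1.1) in $\mathbb R^n$ with $2n-6$ linear inequalities and $\kappa\le\kappa_0$, and a feasible point $x^0\ne\widehat x$, with the following property. Every sequence*

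$$x^{k+1}=P_\Omega\big(x^k-t_k\nabla f(x^k)\big)$$

*with monotone steps $t_k$, in particular the sequence of Cauchy points, satisfies*

$$f(x^k)-f(\widehat x)>\tfrac9{10}\big(f(x^0)-f(\widehat x)\big),\qquad 0\le k\le2^{n-6}.$$

*Proof.* Let $m=n-3$, $\Omega=Q\times\mathbb R^2$, $\varepsilon\in(0,1)$ and

$$f(y,z)=\tfrac12\|y\|^2+\tfrac12\|z-Cy\|^2-100\Big(y_0-\sum_{i=1}^my_i\Big),\qquad Cy=\varepsilon\big(\tfrac18y_{m-1},\,y_m\big)^T.$$

Since $\|C\|=\varepsilon$, the spectrum of the Hessian lies in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. We choose $\varepsilon$ so small that $\kappa\le\kappa_0$, and we start from $x^0=(\Gamma(-1),0)$.

Put $h=\varepsilon8^{-m}$ and $V(s)=(\xi_{m-1}(s),\xi_m(s))^T$, so that $C\Gamma(s)=hV(s)$. For $|s|\le1$, the point $V(s)$ lies on the broken line through $(-1,1)$, $(0,-1)$ and $(1,1)$. Hence

$$1/\sqrt5\le\|V(s)\|\le\sqrt2.$$

Among any four consecutive nodes, $V$ takes each of these three points as a value. The triangle they span contains the disc of radius $1/\sqrt5$ about the origin.

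We claim that, for $0\le k\le2^{m-3}$,

$$x^k=(\Gamma(s_k),z^k),\qquad -1\le s_k\le-1+4k\Delta,\qquad \|z^k\|\le\frac{h(s_k+1)}{40}. \tag{4.2}$$

This is true for $k=0$. Assume it for some $k<2^{m-3}$, so that $s_k+4\Delta\le0$. We have $-\nabla f(x^k)=(u,w)$, where

$$w=hV(s_k)-z^k,\qquad u=100(1,-1,\dots,-1)^T-\Gamma(s_k)-C^Tw.$$

Here $0<\|w\|\le2h$, and $u$ satisfies the assumptions of Lemma 4.1. The path from $x^k$ is thus

$$p(t)=\big(\Gamma(S(t)),z(t)\big),\qquad z(t)=(1-t)z^k+thV(s_k).$$

As long as $S(t)\le0$, we have $t\le(S(t)-s_k)/60<1$, and so

$$\|z(t)\|\le\|z^k\|+\sqrt2\,ht\le\frac{h(S(t)+1)}{40}\le\frac h{40}. \tag{4.3}$$

The interval $(s_k,s_k+4\Delta]$ contains four consecutive nodes. One of them, $s^*$, satisfies $-V(s^*)^Tw\ge\|w\|/\sqrt5$. Let $J$ be a nonempty open interval on which $S(t)=s^*$. Only $z(t)$ varies on $J$, and

$$\psi'(t)=\big(z(t)-hV(s^*)\big)^Tw\ge h\|w\|\Big(\frac1{\sqrt5}-\frac1{40}\Big)>0,\qquad t\in J.$$

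A monotone step must therefore satisfy $t_k\le\inf J$. Hence $s_{k+1}=S(t_k)$ lies in $[s_k,s^*]$. Together with (4.3), this proves (4.2) for $k+1$.

It remains to compare the costs. At the points (4.2), we have $100\sum_{i\ge1}|\Gamma_i(s_k)|\le100/7$, and the quadratic terms of $f$ sum to at most $32/63+2h^2$. Thus $|f(x^k)+100s_k|\le15$, which gives

$$85\le f(x^0)\le115,\qquad f(x^k)\ge-15. \tag{4.4}$$

The point with $y_i=60\cdot4^{-i}$ and $z=Cy$ is feasible, and its cost is at most $1920-6000+2000=-2080$. So $E(x^0)\ge2165$, while $f(x^0)-f(x^k)\le130$. $\square$

On the same problem, a single step of fixed length $\gamma$ multiplies the error by at most $\rho^2\le4\varepsilon^2$. The example can also be transferred to bound constraints.

COROLLARY 4.3. *For every $m\ge3$ and $\kappa_0>1$, there are a problem (1.1) with $\Omega=\{y\in\mathbb R^{3m+3}:y\ge\ell\}$, a preconditioner $M$ with $\kappa_M\le\kappa_0$, and a nonoptimal feasible starting point, such that any $2^{m-3}$ monotone steps along the preconditioned paths leave more than nine tenths of the initial error.*

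*Proof.* Write the polyhedron of Theorem 4.2 as $\{x\in\mathbb R^{m+3}:Bx\le\beta\}$, where $B$ has $2m$ rows and $\beta>0$. Adding the bounds $x_i\ge-2$ does not affect that proof, since they hold at the comparison point and on the paths while $S(t)\le0$. For $\delta\ge0$ and $x'\in\mathbb R^{2m}$, consider

$$\widetilde f(x,x')=f(x)+\tfrac12\|x'\|^2,\qquad \Omega_\delta=\{(x,x'):\ x_i\ge-2\text{ for all }i,\ \ \delta x'-Bx\ge-\beta\},$$

with the starting point $(x^0,0)$. The spectrum of the Hessian remains in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. For $\delta=0$, the iterates keep $x'=0$ and satisfy (4.4).

The origin is strictly feasible for $\Omega_0$. Hence strictly feasible points are dense in $\Omega_0$, and each of them belongs to $\Omega_\delta$ for small $\delta$. Conversely, limits of points of $\Omega_\delta$ as $\delta\to0$ lie in $\Omega_0$. It follows that $P_{\Omega_\delta}\to P_{\Omega_0}$ pointwise. The convergence is locally uniform, because projections are nonexpansive.

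We claim that, for some $\delta>0$, the cost after any $2^{m-3}$ monotone steps is at least $-16$. Otherwise, take violating sequences with $\delta\to0$. Suppose that, for some $k<2^{m-3}$, their $k$th iterates converge to a point reached by $k$ monotone steps on $\Omega_0$. This holds for $k=0$. The paths from these iterates then converge locally uniformly to the path from the limit point.

Pass to a subsequence along which the next step lengths converge to $t\in[0,\infty]$. The limit function $\psi$ is nonincreasing on $[0,t)$. It increases on the interval $J$ found above, so $t$ is finite and is a monotone step. This continues the induction. The final costs thus have a subsequential limit of at least $-15$, a contradiction.

For such a $\delta$, the total decrease is at most $131$, and the initial error is still at least $2165$. The invertible map $T(x,x')=(x,\delta x'-Bx)$ takes $\Omega_\delta$ onto a set $\{y:y\ge\ell\}$. It takes the Euclidean paths to the preconditioned paths with $M=(TT^T)^{-1}$. The preconditioned Hessian is similar to the Hessian of $\widetilde f$, so $\kappa_M\le\kappa_0$ for small $\varepsilon$. $\square$

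**5. Decrease of the cost function along a chord.** Another standard search [2] computes one point $p(\alpha)$ and takes the minimizer $x_\alpha$ of $f$ on the segment from $x$ to $p(\alpha)$. Obtuse angles do not harm this search, and $\alpha$ may exceed $2/\lambda_n$. Put

$$\overline\gamma=\tfrac12\big(\lambda_1^{-1}+\lambda_n^{-1}\big).$$

THEOREM 5.1. *Let $\Omega$ be closed and convex, $x\in\Omega$ and $\alpha>0$. Then*

$$f(x_\alpha)-f(\widehat x)\le\chi^2\big(f(x)-f(\widehat x)\big),\qquad \chi=\max\Big\{1-\alpha\lambda_1,\ \frac{\kappa-1}{\kappa+1},\ 1-\frac1{\alpha\lambda_n}\Big\}.$$

*For each $\alpha$, $\lambda_1$ and $\lambda_n$, this factor is best possible already for bound constraints in $\mathbb R^2$. In particular, the worst-case factor is $\rho^2$ if and only if $\gamma\le\alpha\le\overline\gamma$.*

*Proof.* The three terms of the maximum prevail on $(0,\gamma]$, $[\gamma,\overline\gamma]$ and $[\overline\gamma,\infty)$, respectively. We apply Lemma 3.1 to $q=p(\alpha)$. For $\alpha\le\gamma$, take $\theta=1$.

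For $\alpha\ge\gamma$, take $\theta=(1+\chi)/(\alpha\lambda_n)$. This equals $\gamma/\alpha$ on the second interval and $1-\chi^2$ on the third, so $\theta\in(0,1]$. From $1-\chi\le1/(\alpha\lambda_n)$ we get $1-\theta\le\chi^2$. Moreover, $\gamma\le\theta\alpha<2/\lambda_n$, so that

$$|1-\theta\alpha\lambda_1|\le\theta\alpha\lambda_n-1=\chi.$$

This proves the estimate.

For sharpness, let $A=\operatorname{diag}(\lambda_n,\lambda_1)$. With distant bounds, $g=(0,1)^T$ gives equality on the first interval, and $g=(1,1)^T$ gives equality on the second. For $\alpha>\overline\gamma$, put $k=\alpha-1/\lambda_n>0$ and

$$x=0,\qquad g=(-1,\,k/\delta)^T,\qquad \Omega=\{y:\ y_1\ge0,\ y_2\ge-\delta\}.$$

For small $\delta>0$ we have $p(\alpha)=(\alpha,-\delta)^T$ and $\widehat x=(1/\lambda_n,-\delta)^T$. Hence $E(x)\to(\alpha+k)/2$ as $\delta\to0$. For every $\theta$,

$$f(x)-f(\theta p(\alpha))\le\theta(\alpha+k)-\tfrac12\lambda_n\alpha^2\theta^2\le\frac{(\alpha+k)^2}{2\lambda_n\alpha^2}.$$

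Therefore

$$\liminf_{\delta\to0}\frac{E(x_\alpha)}{E(x)}\ge1-\frac{\alpha+k}{\lambda_n\alpha^2}=\Big(1-\frac1{\alpha\lambda_n}\Big)^2.\qquad\square$$

**6. Comments and conclusions.** For bound constraints and the Euclidean projection, the Cauchy point achieves the Kantorovich factor from every feasible point. It needs no eigenvalue estimate, no strict complementarity and no prior identification of the active set. Among polyhedra, this guarantee and the reflection inequality of [9] hold on exactly the same sets.

The upper bound in Theorem 3.3 also holds for $\lambda_1$-strongly convex functions on $\mathbb R^n$ with $\lambda_n$-Lipschitz gradient. Indeed, the point $q$ of Lemma 2.1 is the projection of $x-\alpha g$ onto the larger polyhedron defined by the constraints in $\mathcal I$. The fixed-step estimate of [17], which is valid for these functions, can be applied there in place of Lemma 3.1.

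Theorem 4.2 concerns iterations that consist of monotone steps alone. It makes no claim about backtracking from a long trial step, or about methods that add a subspace minimization after the Cauchy point. Similarly, the sharpness in Theorem 5.1 refers to a single step.

Lemma 4.1 has one further consequence. For $s=-1$, it gives a path with at least $2^m-1$ breakpoints on the polytope $Q\cap[-2,2]^{m+1}$, which has at most $4m+2$ facets. The number of breakpoints is thus not polynomially bounded in the number of facets, contrary to a conjecture stated in [12].
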